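# The Number of Unobserved Confounders Needed for Partial Identification of Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical diagram of (Zhang & Bareinboim, 2021) has one unobserved confounder for each maximal clique of bi-directed arrows, and a diagram on $n$ nodes may have $3^{n/3}$ such cliques. This paper asks whether any single causal model needs them all, or whether a few confounders, chosen to suit the model and given unrestricted domains, would do. The best lower bound we know of for binary variables is quadratic in $n$. We show that some binary models need $3^{(1-\eta)n/3}$ confounders, even if an error independent of $n$ is allowed in every interventional distribution. We also determine the hereditary classes of diagrams in which polynomially many confounders suffice. Finally, we construct observational data that a model without confounders fits exactly, and for which the sharp upper bound on a causal effect is nearly 1. Every model that fits these data with subexponentially many confounders puts the effect near 0.

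## 1. Introduction

Bounding a non-identifiable causal effect amounts to searching over all causal models that agree with a diagram and with the data. Since (Balke & Pearl, 1994), this search has been carried out in a canonical family of models. For an arbitrary diagram, (Zhang & Bareinboim, 2021) obtained such a family by attaching an exogenous variable to every maximal *c-clique*, a set of nodes pairwise joined by bi-directed arrows. The neural causal models of (Xia et al., 2021) use the same cliques.

The *domains* of these exogenous variables are well understood. They may be taken to be finite (Rosset et al., 2018; Zhang et al., 2022), and in network models they can be compressed further if some error is tolerated (Uchibori et al., 2026). Less is known about their *number*.

One confounder per bi-directed arrow is not enough, since variables that agree on a random bit must have a common cause (Fritz, 2012; Steudel & Ay, 2015; Evans, 2016; Centeno et al., 2026). More generally, (Ansanelli et al., 2024) proved that interventions distinguish latent structures that differ in which sets of variables share a parent. These results provide, for each clique, a model that needs it. They leave open that every individual model needs only a few cliques, in which case a bounding algorithm could search over sparse latent structures.

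Lower bounds for an individual model come from covering its dependent pairs by cliques (Markham & Grosse-Wentrup, 2020). Such bounds never exceed $n^2/4$ (Erdős et al., 1966). Covariance tests (Kela et al., 2020) also stop at a quadratic number: by Carathéodory's theorem, a sum of covariance matrices supported on cliques is a nonnegative combination of at most $n(n+1)/2$ of them. For the same reason, quadratically many confounders do suffice in linear Gaussian models. Rigidity theorems for token-counting distributions (Renou & Beigi, 2022; Boreiri et al., 2023) are closer in spirit to our arguments. They concern a known network in which two variables share at most one source.

We show that discrete models admit no comparable compression. Our contributions are the following. (1) Every diagram has a single binary model that needs all of its maximal c-cliques. Without directed arrows, almost all are still needed at error of order $n^{-1/2}$. (2) At constant error, the worst-case number of confounders is exponential, with a base that tends to the optimal $3^{1/3}$ as the error tends to zero. (3) Whatever the directed arrows, one family of induced subgraphs is the only obstruction to a polynomial number of confounders. (4) Restricting the search to subexponentially many confounders can miss a sharp causal bound by almost the whole unit interval. All proofs are in Appendix A.

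### 1.1. Preliminaries

A causal diagram $\mathcal G$ has acyclic directed arrows and bi-directed arrows on a set $\boldsymbol V$ of $n$ variables. All these variables are binary, and we identify a configuration with the set of variables equal to 1. We write $\mathcal G[\boldsymbol A]$ for the diagram induced on $\boldsymbol A\subseteq\boldsymbol V$, and call $\boldsymbol A$ *arrow-free* if $\mathcal G[\boldsymbol A]$ has no directed arrow. Let $c_2(\mathcal G)$ be the set of maximal c-cliques with at least two nodes, and let $K(\mathcal G)=|c_2(\mathcal G)|$.

A structural causal model (SCM) has finitely many independent exogenous variables $\boldsymbol U=(U_1,\dots,U_r)$ with arbitrary domains, and measurable functions $v\leftarrow f_V(pa_V,u_V)$. It is *compatible* with $\mathcal G$ if the observed arguments of each $f_V$ are parents of $V$ in $\mathcal G$, and the children of each $U_j$ form a c-clique. A *confounder* is an exogenous variable with at least two children. Distances between distributions are in total variation.

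## 2. Counting the Confounders of a Causal Diagram

We first make do-equivalence quantitative.

**Definition 1 (Confounder number).** For SCMs $M,N$, let $d(M,N)$ be the largest distance between $P_M(\boldsymbol v|\mathrm{do}(\boldsymbol x))$ and $P_N(\boldsymbol v|\mathrm{do}(\boldsymbol x))$ over all interventions, including the empty one. The *confounder number* $\kappa_\epsilon(\mathcal G)$ is the least $m$ such that every $M$ compatible with $\mathcal G$ has a compatible $N$ with at most $m$ confounders and $d(M,N)\le\epsilon$.

The positions, domains and distributions of the confounders of $N$, and all its functions, may depend on $M$. Merging confounders that lie in a common maximal c-clique gives the canonical diagram. A graph on $n$ nodes has at most $3^{n/3}$ maximal cliques (Moon & Moser, 1965), so

$$\kappa_\epsilon(\mathcal G)\le K(\mathcal G)\le 3^{n/3}.\tag{1}$$

The following diagrams have many cliques.

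**Definition 2 (Grid).** A *$(q,t)$-grid* is a set of variables $V_{i,a}$, with $1\le i\le t$ and $0\le a<q$, such that $V_{i,a}\leftrightarrow V_{i',a'}$ if and only if $i\ne i'$. The variables with first index $i$ form *group* $i$. Directed arrows are unrestricted.

The maximal c-cliques of a grid are the sets $\{V_{i,\sigma(i)}\}_{i\le t}$, indexed by the $q^t$ *words* $\sigma\in\{0,\dots,q-1\}^t$.

A model can display every clique without having a confounder for each. For instance, take fair bits $U_0,\dots,U_t$ on a $(2,t)$-grid, and set

$$V_{i,1}\leftarrow U_i,\qquad V_{i,0}\leftarrow 1\oplus\bigoplus_{j\ne i}U_j .$$

With probability $1/2$ the total parity is even, and the outcome is then uniform over all $2^t$ maximal c-cliques. Yet the model has only $t+1$ confounders.

### 2.1. A Simple Union Model

Such constructions fail if the cliques must compete with a likely all-zero outcome.

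**Definition 3 (Union model).** Let $\boldsymbol A\subseteq\boldsymbol V$, $K=K(\mathcal G[\boldsymbol A])\ge1$ and $0<\lambda\le1/4$. In the *union model* $M_{\boldsymbol A,\lambda}$:

1. Each clique in $c_2(\mathcal G[\boldsymbol A])$ is independently *active*, with odds $\lambda/((1-\lambda)K)$.
2. A variable equals 1 exactly when it belongs to an active clique. Observed parents are ignored.

Given that at most one clique is active, the outcome has distribution

$$\mu=(1-\lambda)\,\delta_\emptyset+\lambda\,\mathrm{Unif}\big(c_2(\mathcal G[\boldsymbol A])\big).\tag{2}$$

Two or more cliques are active with probability $\pi\le\lambda^2/(2(1-\lambda)^2)\le\lambda^2$. Hence the distribution of the union model is within $\lambda^2$ of $\mu$.

**Theorem 1.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Suppose that:*

1. *$\boldsymbol A$ is an arrow-free set of a diagram $\mathcal G$, and $M=M_{\boldsymbol A,\delta/9}$.*
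2. *$N$ is compatible with $\mathcal G$, and $d(M,N)\le c/\sqrt{|\boldsymbol A|}$.*

*Then at least a $1-\delta$ fraction of the cliques in $c_2(\mathcal G[\boldsymbol A])$ have a common exogenous parent in $N$. In particular, $N$ has at least $(1-\delta)K(\mathcal G[\boldsymbol A])$ confounders.*

The order of the error in the first conclusion is optimal. Let $\boldsymbol V$ be one c-clique, take fair bits $U_1,\dots,U_n$, and set $V_i\leftarrow\mathbb 1\{\sum_{j\ne i}U_j>s\}$. All variables agree unless $\sum_jU_j=s+1$. Each value of this sum has probability $O(n^{-1/2})$, so a suitable $s$ brings the model within $O(n^{-1/2})$ of the union model. No exogenous variable is a parent of the whole clique.

For small enough error, directed arrows do not matter.

**Corollary 1.** *For every diagram $\mathcal G$, $\kappa_\epsilon(\mathcal G)=K(\mathcal G)$ for $\epsilon=0$ and for all sufficiently small $\epsilon>0$.*

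## 3. Refined Characterization at Constant Error

The error in Thm. 1 shrinks as the diagram grows. On grids this can be avoided.

Consider any SCM on a grid. Assign to each $U_j$ a word $\sigma_j$ whose clique contains the children of $U_j$ in the grid. Give constant words to the variables that are not confounders. A model with $m$ confounders then uses at most $m+q$ distinct words.

Call a binary random vector $R=(R_{i,a})$ *local* if each $R_{i,a}$ is a function of $\{U_j:\sigma_j(i)=a\}$. Define

$$\rho(R)=\min_j\frac1t\,\big|\{i:R_{i,\sigma_j(i)}=0\}\big|.\tag{3}$$

Thus $\rho(R)$ is small when the outcome nearly contains the clique of one exogenous variable.

**Lemma 1.** *For every $\delta\in(0,1/2)$ there is $\lambda\in(0,1/1280]$ such that the following holds for $q\in\{2,3\}$ and all $t\ge2$. Suppose that:*

1. *$R$ is local.*
2. *For each $i$, the joint distribution of groups $1$ and $i$ of $R$ is within $300\lambda^2$ of their distribution under $\mu$.*

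*Then $P(\rho(R)\le\delta)\ge\lambda/40$. If, moreover, the whole distribution of $R$ is within $3\lambda^2$ of $\mu$, then the number of distinct words $\sigma_j$ is at least*

$$\tfrac1{80}\,q^{(1-\delta)t}e^{-h(\delta)t},\qquad h(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta).\tag{4}$$

So a model that imitates $\mu$ on pairs of groups must often reveal, almost exactly, where one of its exogenous variables sits. To imitate all of $\mu$, it must have exogenous variables near a constant fraction of all words.

**Theorem 2.** *For every $\eta>0$ there is $\epsilon>0$ such that, for $q\in\{2,3\}$ and all large $t$, every diagram containing an arrow-free $(q,t)$-grid has $\kappa_\epsilon\ge q^{(1-\eta)t}$. Moreover, for all large $n$,*

$$3^{(1-\eta)n/3}\le\max_{\mathcal G\text{ on }n\text{ nodes}}\kappa_\epsilon(\mathcal G)\le3^{n/3}.$$

### 3.1. Diagrams with Directed Arrows

Directed arrows inside a grid create a new difficulty. The imitating model may use them to pass information that the union model passes through confounders. We handle this with randomized interventions that leave about $\sqrt t$ groups free. The model cannot reliably tell which values it produced itself.

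Let $t(\mathcal G)$ be the largest $t$ such that $\mathcal G$ contains a $(2,t)$-grid.

**Theorem 3.** *Every diagram has $K(\mathcal G)\le n^{2t(\mathcal G)}$. There are absolute constants $\epsilon_0,c,t_0>0$ such that every diagram with $t(\mathcal G)\ge t_0$ has*

$$\kappa_{\epsilon_0}(\mathcal G)\ge2^{c\sqrt{t(\mathcal G)}}.$$

The first statement is a classical clique count (Balas & Yu, 1989; Prisner, 1995). Together, the two statements give a dichotomy. Call a class of diagrams *hereditary* if it is closed under taking induced diagrams.

**Corollary 2.** *A hereditary class satisfies exactly one of the following:*

1. *$t(\mathcal G)$ is bounded on the class, and $n^{O(1)}$ confounders represent every model exactly.*
2. *For every large even $n$, some diagram of the class on $n$ nodes has $\kappa_{\epsilon_0}\ge2^{\Omega(\sqrt n)}$.*

Hence, if any method can approximate all models of a hereditary class within $\epsilon_0$ using polynomially many confounders, the canonical diagrams of that class already have polynomial size.

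## 4. Bounding Causal Effects with Few Confounders

One might still hope that few confounders suffice when the target is a single probability and the data look simple. This fails even for data that require no confounding at all.

**Theorem 4.** *For every $\eta\in(0,1/2)$ there is $c>0$ such that, for arbitrarily large $n$, the following holds. There are a diagram $\mathcal G$ on $n$ binary variables with at most six parents each, variables $X,Y$, and a strictly positive distribution $P(\boldsymbol v)$ such that:*

1. *A compatible SCM without confounders induces $P(\boldsymbol v)$.*
2. *Another compatible SCM induces $P(\boldsymbol v)$ and has $P(Y=1|\mathrm{do}(X=1))\ge1-\eta$.*
3. *Every compatible SCM with at most $2^{cn}$ confounders, whose observational distribution is within $c/n^2$ of $P(\boldsymbol v)$, has $P(Y=1|\mathrm{do}(X=1))\le\eta$.*

For example, take $\eta=0.01$. The sharp bounds $[l,h]$ satisfy $l\le0.01$ and $h\ge0.99$. An exact search over all models with subexponentially many confounders finds a perfect fit to the data and reports an interval inside $[0,0.01]$. Larger exogenous domains, richer function classes and more samples do not repair this.

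## 5. Conclusion

The canonical diagram is minimal for individual models, and its exponential size survives approximation. In the worst case, that size is needed even to obtain valid bounds on one causal effect.

Our results concern the number of confounders in a model, and they are not lower bounds on running time. The tolerated errors are small constants that we have not optimized. We do not know whether $\sqrt{t(\mathcal G)}$ in Thm. 3 can be replaced by $t(\mathcal G)$, as it can for arrow-free grids.

## Appendix A. Proofs

We reveal the exogenous variables one at a time, as in the covariance decomposition of (Kela et al., 2020). Write $\mathbb E_jf=\mathbb E[f\mid U_1,\dots,U_j]$ and $\Delta_jf=\mathbb E_jf-\mathbb E_{j-1}f$. Independence gives two facts:

- If $f$ does not depend on $U_j$, then $\Delta_jf=0$.
- $\mathbb E_jf$ depends only on exogenous variables on which $f$ depends.

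### A.1. Proofs of Theorem 1 and Corollary 1

The first lemma says that rare outcomes cannot account for much movement of a conditional probability, however many exogenous variables there are. It combines the entropy bound on the variation of a martingale of probabilities (Neyman, 2013) with the stopping argument of (Gundy, 1968).

**Lemma 2.** *Let $R\in\{0,1\}^n$ be a function of $\boldsymbol U$. Let $\mathcal B_1,\dots,\mathcal B_r\subseteq\mathcal B$ be sets of outcomes, with $P(R\in\mathcal B)\le\epsilon$ and $0<\epsilon\le1/e$. Put $D=\sum_j\Delta_j\mathbb 1\{R\in\mathcal B_j\}$. For all $\theta>\epsilon$ and $s>0$,*

$$P(|D|>s)\le\frac\epsilon\theta+\frac{2\epsilon+2\sqrt{\theta\epsilon\ln(2^n/\epsilon)}}{s}.$$

*Proof.* Put $p_j(v)=\mathbb E_j\mathbb 1\{R=v\}$, $d_j=\Delta_j\mathbb 1\{R\in\mathcal B_j\}$, and

$$b_j=\sum_{v\in\mathcal B}p_j(v),\qquad H_j=\sum_{v\in\mathcal B}\Big(\sqrt{p_j(v)}-\sqrt{p_{j-1}(v)}\Big)^2 .$$

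Apply $(\sqrt x-\sqrt y)^2\le x\ln(x/y)-x+y$ with $x=p_j(v)$ and $y=p_{j-1}(v)$. By the martingale property, the right side has expectation $\mathbb E[x\ln x]-\mathbb E[y\ln y]$. These terms telescope, and $p_r(v)\in\{0,1\}$. Concavity of the logarithm then gives

$$\sum_j\mathbb EH_j\le\sum_{v\in\mathcal B}p_0(v)\ln\frac1{p_0(v)}\le\epsilon\ln\frac{2^n}\epsilon.\tag{5}$$

Also $|d_j|\le\sum_{v\in\mathcal B}|p_j(v)-p_{j-1}(v)|$. Hence $|d_j|\le b_j+b_{j-1}$, and Cauchy–Schwarz gives $d_j^2\le2(b_j+b_{j-1})H_j$.

Let $\tau\ge1$ be the first $j$ with $b_j>\theta$, or $\infty$ if there is none. Optional stopping gives $\mathbb E[b_\tau;\tau<\infty]\le\epsilon$, so $P(\tau<\infty)\le\epsilon/\theta$. Put $d_j'=d_j\mathbb 1\{\tau>j\}$ and $d_j''=d_j\mathbb 1\{\tau=j\}$. Since $\mathbb E_{j-1}(d_j'+d_j'')=0$, on $\{\tau=\infty\}$ we have

$$D=\sum_j(d_j'-\mathbb E_{j-1}d_j')-\sum_j\mathbb E_{j-1}d_j''.$$

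The first sum has orthogonal terms, so its second moment is at most $\sum_j\mathbb E(d_j')^2\le4\theta\sum_j\mathbb EH_j$. The second has $L^1$ norm at most $\mathbb E[2b_\tau;\tau<\infty]\le2\epsilon$. Eq. (5) and Markov's inequality finish the proof. ∎

**Proof of Theorem 1.** Put $\lambda=\delta/9$, $K=K(\mathcal G[\boldsymbol A])$ and $\epsilon=c/\sqrt{|\boldsymbol A|}$, where $c\le\lambda^2$. In $N$, set the variables outside $\boldsymbol A$ to 0, and let $R\subseteq\boldsymbol A$ be the outcome. Let $C_j$ be the set of children of $U_j$ in $\boldsymbol A$. After merging exogenous variables, we may assume that the sets $C_j$ are distinct.

Let $\mathcal S$ consist of the cliques in $c_2(\mathcal G[\boldsymbol A])$ that equal some $C_j$. Let $\mathcal B$ consist of the nonempty c-cliques of $\mathcal G[\boldsymbol A]$ outside $c_2(\mathcal G[\boldsymbol A])$.

A union of two or more maximal cliques is not a clique. Thus $M$ gives probability 0 to $\mathcal B$, and at most $\lambda/K$ to each member of $\mathcal S$. It gives probability $(1-\lambda)(1-\pi)$ to $\emptyset$. Writing $p=P(R\ne\emptyset)$, we obtain

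$$P(R\in\mathcal B)\le\epsilon,\qquad P(R\in\mathcal S)\le\frac{\lambda|\mathcal S|}K+\lambda^2,\qquad\lambda-\lambda^2\le p\le2\lambda.\tag{6}$$

Since $\boldsymbol A$ is arrow-free, the event $\{R\subseteq C_j\}$ does not depend on $U_j$. Therefore

$$\Delta_j\mathbb 1\{R\ne\emptyset\}=\Delta_j\mathbb 1\{\emptyset\ne R\subseteq C_j\}.$$

A nonempty subset of $C_j$ either lies in $\mathcal B$, or equals $C_j$ and lies in $\mathcal S$. Summing over $j$ gives

$$\mathbb 1\{R\ne\emptyset\}-p=D_0+D,\qquad D_0=\sum_{j:\,C_j\in\mathcal S}\Delta_j\mathbb 1\{R=C_j\},$$

where $D$ is as in Lem. 2 with $\mathcal B_j=\{v\in\mathcal B:v\subseteq C_j\}$. By orthogonality and distinctness of the $C_j$, we have $\mathbb ED_0^2\le P(R\in\mathcal S)$.

Apply Lem. 2 with $s=\lambda$ and $\theta=2\epsilon/\lambda^2$. Since $\epsilon^2\ln(2^{|\boldsymbol A|}/\epsilon)\le c^2+c$, a small enough $c$, depending only on $\lambda$, ensures $P(|D|>\lambda)\le\lambda^2$.

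The event $\{R\neq\emptyset,\ |D|\le\lambda\}$ then has probability at least $\lambda-2\lambda^2$, and $D_0\ge1-3\lambda$ on it. By Eq. (6),

$$(1-3\lambda)^2(\lambda-2\lambda^2)\le\frac{\lambda|\mathcal S|}K+\lambda^2.$$

Hence $|\mathcal S|/K\ge1-9\lambda=1-\delta$. ∎

To treat directed arrows, define the *responses* of $N$ at a configuration $v$ by $R_V(v)=f_V(v_{pa(V)},U_V)$. For fixed $v$, they form an SCM without directed arrows. The next lemma is a quantitative form of a standard identity; compare the one-value interventions of (Ansanelli et al., 2024).

**Lemma 3.** *For every $\boldsymbol S\subseteq\boldsymbol V$ and every $v$,*

$$P_N\big(v_{\boldsymbol S}\mid\mathrm{do}(v_{\boldsymbol V\setminus\boldsymbol S})\big)=P\big(R_{\boldsymbol S}(v)=v_{\boldsymbol S}\big).\tag{7}$$

*If $M$ is a union model and $d(M,N)\le\epsilon$, then the distribution of $R_{\boldsymbol S}(v)$ is within $4^{|\boldsymbol S|}\epsilon$ of the distribution of $\boldsymbol S$ in $M$.*

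*Proof.* The two events in Eq. (7) coincide, by induction along a topological order. By inclusion–exclusion, the probability that $R_{\boldsymbol S}(v)$ agrees with $v$ exactly on a given subset is a signed sum of at most $2^{|\boldsymbol S|}$ probabilities of the form (7). Each is within $\epsilon$ of its counterpart in $M$, whose responses do not depend on $v$. Sum over the $2^{|\boldsymbol S|}$ outcomes. ∎

**Proof of Corollary 1.** Assume $K=K(\mathcal G)\ge1$. Take $\delta=1/(2K)$ and $M=M_{\boldsymbol V,\delta/9}$, and let $c$ be given by Thm. 1. Suppose $d(M,N)\le4^{-n}c/\sqrt n$. By Lem. 3, Thm. 1 applies to the responses $R(0)$, in the diagram with its directed arrows deleted. So $N$ has at least $K-1/2$, and hence at least $K$, confounders. Eq. (1) gives the reverse inequality. ∎

### A.2. Proofs of Lemma 1 and Theorem 2

We measure the contribution of $U_j$ to a bounded function $f$ by the random weight

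$$w_j(f)=(\Delta_jf)^2+\mathbb E_{j-1}(\Delta_jf)^2,\qquad W(f)=\sum_jw_j(f).$$

Then $w_j(f+g)\le2w_j(f)+2w_j(g)$ and $\mathbb EW(f)=2\,\mathrm{Var}f$. Moreover, $W(f)$ depends only on exogenous variables on which $f$ depends.

**Lemma 4.** *If $f\in\{0,1\}$ has mean $p$, then $\mathbb E[W(f)^2]\le9p$ and $\mathbb E[fW(f)]\ge(p-p^3)/2$.*

*Proof.* We have $w_j\le2$ and $\mathbb E_j\sum_{k>j}w_k=2\,\mathrm{Var}(f\mid U_1,\dots,U_j)\le1/2$. Expanding the square gives $\mathbb E[W^2]\le3\,\mathbb EW\le6p$.

For the second claim, write $f_j=\mathbb E_jf$. Then

$$\mathbb E[fW(f)]=\sum_j\mathbb E\big[(\Delta_jf)^2(f_j+f_{j-1})\big].$$

Summing the identity $f_j^3-f_{j-1}^3=3f_{j-1}^2\Delta_jf+(\Delta_jf)^2(f_j+2f_{j-1})$ and taking expectations gives

$$p-p^3=\sum_j\mathbb E\big[(\Delta_jf)^2(f_j+2f_{j-1})\big]\le2\,\mathbb E[fW(f)].\qquad∎$$

**Proof of Lemma 1.** All constants in $O(\cdot)$ are absolute. Put

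$$F=\max_aR_{1,a},\qquad g_i=F-\sum_aR_{i,a}.$$

Under $\mu$, each $g_i$ vanishes. Condition 2 therefore gives

$$P(g_i\ne0)=O(\lambda^2),\quad\mathbb EW(g_i)=O(\lambda^2),\quad\mathbb ER_{i,a}=O(\lambda),\quad p:=\mathbb EF=\lambda+O(\lambda^2).$$

Fix a group $i$. By locality, $\Delta_jF=\Delta_jg_i+\Delta_jR_{i,\sigma_j(i)}$. Hence

$$\sum_j\mathbb E\big[w_j(F)\,F\,(1-R_{i,\sigma_j(i)})\big]\le2\,\mathbb EW(g_i)+2\sum_a\mathbb E\big[W(R_{i,a})\,F\,(1-R_{i,a})\big].\tag{8}$$

Pointwise,

$$F(1-R_{i,a})\le\sum_{b\ne a}R_{i,b}+\mathbb 1\{g_i\ne0\}.$$

For $b\ne a$, the variables $W(R_{i,a})$ and $R_{i,b}$ depend on disjoint sets of exogenous variables. Their product thus has mean $O(\lambda^2)$. Cauchy–Schwarz and Lem. 4 give $\mathbb E[W(R_{i,a})\mathbb 1\{g_i\ne0\}]=O(\lambda^{3/2})$. So the right side of Eq. (8) is $O(\lambda^{3/2})$.

Averaging Eq. (8) over $i$ and using Eq. (3), we get $\mathbb E[W(F)F\rho(R)]=O(\lambda^{3/2})$. Now split $\mathbb E[FW(F)]$ according to whether $\rho(R)>\delta$. Both parts of Lem. 4 and Cauchy–Schwarz yield

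$$\frac{p-p^3}2\le\frac{O(\lambda^{3/2})}\delta+3\sqrt{p\,P(\rho(R)\le\delta)}.$$

As $\lambda\to0$ with $\delta$ fixed, this gives $P(\rho(R)\le\delta)\ge(1-o(1))\lambda/36$, uniformly in $t$ and in the model. The first claim follows.

For the second claim, the extra hypothesis gives $\mu(\rho\le\delta)\ge\lambda/40-3\lambda^2\ge\lambda/80$. Since $\rho(\emptyset)=1$, at least $q^t/80$ words lie within Hamming distance $\delta t$ of some $\sigma_j$. A ball of that radius contains at most $e^{h(\delta)t}q^{\delta t}$ words, which proves Eq. (4). ∎

**Proof of Theorem 2.** Choose $\delta\in(0,1/2)$ with $\delta+h(\delta)/\ln2<\eta/2$. Take $\lambda$ from Lem. 1 and $\epsilon=\lambda^2$. Let $M$ be the union model of the grid, and let $N$ have $m$ confounders and $d(M,N)\le\epsilon$.

Set the variables outside the grid to 0. The outcome in $N$ is local, because the grid is arrow-free, and its distribution is within $2\lambda^2$ of $\mu$. Eq. (4) gives $m+q\ge q^{(1-\eta/2)t}/80$, which proves the first claim.

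For the second, apply this inequality to an arrow-free $(3,\lfloor n/3\rfloor)$-grid padded with isolated nodes, and use Eq. (1). ∎

### A.3. Proofs of Theorem 3 and Corollary 2

**The clique count.** For completeness, we recall the induction on $n$ showing that there are at most $n^{2t}$ maximal cliques when $t(\mathcal G)\le t$. A complete graph has one, which covers $t=0$ and $n=1$.

Otherwise, fix a node $x$. At most $(n-1)^{2t}$ maximal cliques $C$ have $C\setminus\{x\}$ maximal after $x$ is deleted. Any other maximal clique $C$ contains $x$, and some non-neighbor $y$ of $x$ is adjacent to all of $C\setminus\{x\}$. Then $C\setminus\{x\}$ is a maximal clique of the common neighborhood of $x$ and $y$, which contains no $(2,t)$-grid. The total is at most $(n-1)^{2t}+(n-1)n^{2t-2}\le n^{2t}$.

**The lower bound.** Take $\lambda$ from Lem. 1 with $\delta=1/64$, and put

$$\epsilon_0=\lambda^2,\qquad L=4/\sqrt\lambda,\qquad k=\lfloor\sqrt t/(16L)\rfloor,$$

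where $t=t(\mathcal G)$ is large enough that $k\ge1$. Let $M$ be the union model of a $(2,t)$-grid. Let $N$ have $m$ confounders and $d(M,N)\le\epsilon_0$. Variables outside the grid are set to 0 throughout. Below, $v$ is a configuration of the grid, and $v_i$ is its restriction to group $i$.

*Step 1: responses at a random configuration.* For every fixed $v$, the response vector $R(v)$ is local. By Lem. 3, any two of its groups are within $(4^4+1)\lambda^2$ of their distribution under $\mu$. Lem. 1 gives $P(\rho(R(v))\le1/64)\ge\lambda/40$.

Now draw $v$ uniformly and independently of $\boldsymbol U$, and let $I=\{i:R_i(v)=v_i\}$. For fixed $\boldsymbol U$, the map $v\mapsto v\oplus R(v)$ is a bijection, since it can be inverted along a topological order. Hence $|I|$ is $\mathrm{Binomial}(t,1/4)$. By Chebyshev's inequality,

$$P(|I|<t/4-L\sqrt t)\le\frac3{16L^2}<\frac\lambda{80}.$$

So the event

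$$\mathcal E=\{\rho(R(v))\le1/64\}\cap\{|I|\ge t/4-L\sqrt t\}$$

has probability at least $\lambda/80$. On $\mathcal E$ we have $|I|\ge t/8$, because $\sqrt t\ge16L$.

*Step 2: a random set of groups.* Let $T$ be an independent, uniformly random set of $k$ groups. Call $(T,v)$ a *match* if there is $j$ such that $v_{i,\sigma_j(i)}=1$ for at least $3k/4$ groups $i\in T$.

Fix $(\boldsymbol U,v)\in\mathcal E$. Since $k\le L\sqrt t$,

$$P(T\subseteq I)\ge\Big(\frac{|I|-k}t\Big)^k\ge4^{-k}\Big(1-\frac{8L}{\sqrt t}\Big)^k\ge\frac{4^{-k}}2 .$$

Let $j$ attain the minimum in $\rho(R(v))$. As $v$ and $R(v)$ agree on $I$, at most $t/64\le|I|/8$ groups in $I$ have $v_{i,\sigma_j(i)}=0$. Given $T\subseteq I$, the expected number of these groups in $T$ is at most $k/8$. By Markov's inequality, $(T,v)$ is then a match with probability at least $1/2$. Altogether,

$$P(T\subseteq I,\ (T,v)\text{ is a match})\ge4^{-k}\lambda/320.\tag{9}$$

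*Step 3: an experiment.* Draw $T$, set the groups outside $T$ to uniformly random values by intervention, and record $T$ and the resulting configuration. By Eq. (7), given $T$, the model $N$ produces $v$ with probability

$$4^{-(t-k)}\,P\big(R_i(v)=v_i\text{ for all }i\in T\big).$$

The probability of a match in $N$ is therefore $4^k$ times the left side of Eq. (9), and so is at least $\lambda/320$.

In $M$, the intervention does not affect the groups in $T$. A uniform word agrees with a fixed word on at least $3k/4$ of these groups with probability at most $e^{-k/8}$, by Hoeffding's inequality. There are at most $m+2$ distinct words $\sigma_j$. So the probability of a match in $M$ is at most $\lambda^2+\lambda(m+2)e^{-k/8}$.

The two probabilities differ by at most $\epsilon_0=\lambda^2$. Since $\lambda\le1/1280$, we conclude that $m+2\ge e^{k/8}/640$. This proves the theorem. ∎

**Proof of Corollary 2.** If $t(\mathcal G)$ is bounded, use Eq. (1) and the clique count. Otherwise, heredity provides for every $t$ a diagram in the class whose $2t$ nodes form a $(2,t)$-grid, and the lower bound applies. ∎

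### A.4. Proof of Theorem 4

By Lem. 1 with $q=2$ and $\delta=1/64$, there are constants $\lambda,\alpha>0$ such that, for all large $t$:

> $(\ast)$ An SCM on an arrow-free $(2,t)$-grid whose distribution is within $3\lambda^2$ of $\mu$ has more than $2^{\alpha t}$ confounders.

Choose an integer $b$ with $(1-\lambda^2)^b\le\eta/2$, and put $\gamma=\eta/(4b)$ and $\ell=bt$. As before, $\pi$ is the probability that the union model of the grid has at least two active cliques. Counting the outcomes with exactly two gives $\pi\ge\lambda^2(1-\pi)/(4(1-\lambda))$. Thus $\lambda^2/4\le\pi\le\lambda^2$.

**The diagram.** There are $b$ *blocks*, with no arrows between them. Each block consists of an arrow-free $(2,t)$-grid and parentless *reference variables* $Q,Z,S_1,\dots,S_t$. Each reference variable has a bi-directed arrow to every other variable of its block. The treatment $X$ has both a directed and a bi-directed arrow to every grid variable.

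The $i$-th *check* of a block passes if

$$Q=1\qquad\text{or}\qquad V_{i,a}=Z\cdot\mathbb 1\{S_i=a\}\ \text{ for }a=0,1 .$$

Enumerate all $\ell$ checks, and add variables $Y_1,\dots,Y_\ell=Y$ without bi-directed arrows. The parents of $Y_s$ are $Y_{s-1}$ and the five variables of check $s$, where $Y_0$ denotes the constant 1. In total, $n=1+b(4t+2)$.

**The distribution.** Under $P$, the treatment and all block variables are mutually independent. We take $P(X=1)=\gamma^{2b}$, $P(Q=1)=\pi$ and $P(Z=1)=\lambda$. The other block variables are fair bits. Each $Y_s$ is the conjunction of $Y_{s-1}$ and check $s$, flipped independently with probability $\eta/(4\ell)$.

This distribution is strictly positive, and its description is an SCM without confounders. Claim 1 follows.

**Claim 2.** Give each block the activation bits of its union model. Its reference variables read all these bits, together with one shared auxiliary exogenous variable, and are set as follows:

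- If no clique is active, then $Q=Z=0$ and $S$ is uniform.
- If only the clique $\sigma$ is active, then $Q=0$, $Z=1$ and $S=\sigma$.
- Otherwise $Q=1$, and $(Z,S)$ is drawn from its distribution under $P$.

By Eq. (2), $(Q,Z,S)$ has the same distribution as under $P$.

For each block and each $a\in\{0,1\}$, add a $\mathrm{Bernoulli}(\gamma)$ coin whose children are $X$ and $V_{1,a},\dots,V_{t,a}$. Let $X$ be the product of the $2b$ coins. A grid variable takes its union-model value if $X=1$ and its own coin is 0. Otherwise it equals a private fair bit. The children of every exogenous variable form a c-clique. The $Y_s$ are generated as under $P$.

Without intervention, $X=1$ implies that all coins are 1. So the grid variables always equal their private bits, and the model induces $P$.

Under $\mathrm{do}(X=1)$, all coins are 0 with probability at least $1-2b\gamma=1-\eta/2$, and then every check passes. Some $Y_s$ is flipped with probability at most $\eta/4$. Hence $P(Y=1|\mathrm{do}(X=1))\ge1-\eta$.

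**Claim 3.** Take $c$ small enough that $cn\le\alpha t$ and $\zeta:=c/n^2\le\lambda^2/2$. Let $N$ be as in the claim.

The exogenous parents of $Y_s$ are private. Its mechanism is therefore $P_N(y_s\mid pa_{Y_s})$, with or without intervention. Each configuration of its parents has $P$-probability at least

$$\beta=\frac\eta{4\ell}\cdot\frac{\lambda^3}{32}.$$

When $\zeta<\beta$, the conditional probabilities under $P_N$ are defined, and they differ from those under $P$ by at most $2\zeta/\beta$. Since $\ell\le n$, we can decrease $c$, depending only on $\eta$, so that $2\zeta/\beta\le\eta/(4\ell)$. Each $Y_s$ then departs from its noiseless rule with probability at most $\eta/(2\ell)$. Consequently,

$$P_N(Y=1|\mathrm{do}(X=1))\le\eta/2+P_N(\text{all checks pass}\mid\mathrm{do}(X=1)).\tag{10}$$

Suppose that, under $\mathrm{do}(X=1)$, some block passes all its checks with probability at least $1-\lambda^2$. Its grid equals $(Z\cdot\mathbb 1\{S_i=a\})_{i,a}$ unless a check fails or $Q=1$. This vector has distribution $\mu$ under $P$, and the intervention does not affect the reference variables. The distribution of the grid is therefore within

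$$\lambda^2+(\pi+\zeta)+\zeta\le3\lambda^2$$

of $\mu$. This contradicts $(\ast)$.

Thus each block passes with probability less than $1-\lambda^2$. Under $\mathrm{do}(X=1)$, different blocks depend on disjoint sets of exogenous variables, so they are independent. The last term of Eq. (10) is at most $(1-\lambda^2)^b\le\eta/2$, which proves the claim. ∎
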